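# Online Allocation of Virtual Machines with Stretched Distance Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—A request to a distributed cloud often states how far from the user its virtual machine may be placed. We ask how much revenue an online allocator gains if it may exceed each distance bound by a factor σ, while the offline optimum may not. We answer the question for one resource, permanent requests, revenue proportional to size, and data centers that are large relative to the requests. The answer is a staircase. If the bounds lie in [1, ρ] and σ = ρ^ξ, with ξ > 0 fixed and 1/ξ not an integer, then the optimal competitive ratio tends to 1 − (1 − 1/K)^K as ρ grows, where K = ⌈1/ξ⌉. If capacities may also be exceeded by a factor B ≤ K, the limit is 1 − (1 − B/K)^K. The algorithm works in every metric space and for every arrival order, and the matching bound holds on a line. Without extra capacity, we also determine the rate at which each step is approached, up to logarithmic factors.**

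## I. Introduction

Hao, Kodialam, Lakshman and Mukherjee [1] study a provider that places virtual machines (VMs) in geographically scattered data centers as requests arrive. Their basic placement constraint keeps a VM within a stated distance of an endpoint, and in their case study this distance varies between requests. Their guarantee trades revenue against excess use of capacity. For one resource, permanent requests and revenue proportional to size, they obtain a fraction $1-1/e$ of the offline revenue with no excess.

Distance is often the easier constraint to relax: a full data center has no more cores, whereas a missed latency target means a slower response. We therefore add a third criterion, the *stretch* $\sigma$ by which a distance bound may be exceeded, and determine what it buys in the case just described. Throughout, distance bounds lie in $[1,\rho]$ and capacities are large. Our findings are as follows.

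**Revenue rises in steps:** Let $\sigma=\rho^\xi$ and $\rho\to\infty$. Without extra capacity, the optimal ratio has the following limits.

| Exponent $\xi$ | $(1,\infty)$ | $(\frac12,1)$ | $(\frac13,\frac12)$ | $(\frac1K,\frac1{K-1})$ |
|---|---|---|---|---|
| Optimal ratio | $1$ | $3/4$ | $19/27$ | $1-(1-1/K)^K$ |

Stretch $\rho^{0.99}$ is thus asymptotically worth no more than stretch $\rho^{0.51}$.

**Stretch substitutes for batching:** The same numbers are the optimal ratios of Feng and Niazadeh [2] when all requests are revealed in $K$ batches. Our algorithm attains them while deciding each request immediately, in any order, and never migrating a VM.

**Capacity and stretch combine in one formula:** With capacities enlarged by a factor $B$, the $K$th step has height
$$\Gamma_K(B)=1-(1-B/K)_+^K,\qquad x_+=\max(x,0).$$

**The lower steps are approached quadratically:** Let $B=1$, and let $M=\sigma^K/\rho$ measure the distance from the start of step $K$. On the top step the shortfall is $\Theta(1/M)$. Within every other step it is $M^{-2}$, up to powers of $\log M$.

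Sections II and III give the model and the algorithm, and Section IV derives its guarantee. Section V proves the matching bound, and Section VI the rates of approach.

## II. Problem Definition

The cloud consists of finitely many locations in a metric space with distance $d$. Location $i$ has integer capacity $c_i\ge c_{\min}$. Request $\ell$ has an endpoint $p_\ell$ and a radius $r_\ell\in[1,\rho]$. Its permitted set is
$$S(\ell)=\{i:d(p_\ell,i)\le r_\ell\}.$$
We ignore requests for which this set is empty. Each request needs one unit of capacity forever and pays one unit if accepted. Section IV-D allows different sizes.

### A. Offline Allocator

The offline allocator sees all requests and respects every $S(\ell)$ and every $c_i$. Let $Z^*$ be its optimal revenue. By weak duality, $Z^*\le\sum_\ell\alpha_\ell+\sum_i c_i\theta_i$ whenever $\alpha,\theta\ge0$ and $\alpha_\ell+\theta_i\ge1$ for all $i\in S(\ell)$.

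### B. Performance Guarantee

The online allocator knows the cloud and the parameters. It must irrevocably place or reject each request on arrival. Its revenue is $Z_{ON}$.

*Definition 2.1:* An online algorithm is $[\beta,B,\sigma]$-competitive if, on every request sequence, it has $\mathbb E Z_{ON}\ge\beta Z^*$, loads each location $i$ to at most $Bc_i$, and places each accepted request $\ell$ within distance $\sigma r_\ell$ of $p_\ell$.

Here $\sigma\ge1$, $B\ge1$ is rational, and the numbers $Bc_i$ are assumed to be integers. Let $\beta^*(\rho,\sigma,B)$ be the supremum of the ratios $\beta$ attainable in all clouds whose $c_{\min}$ is sufficiently large. The required size may depend on $\beta,\rho,\sigma,B$, but not on the metric or the number of locations.

## III. Online Allocation Algorithm

The obvious use of stretch is to choose the least utilized location in the enlarged ball. In the worst case this gains nothing. Take many equal locations at mutual distance $\sigma$. Put endpoint $t$ at distance $1$ from location $t$, distance $\sigma$ from later locations, and distance $\sigma+1$ from earlier ones. With unit radii, the enlarged balls form the triangular instance on which this rule earns only $1-1/e$ in the limit [4].

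Our algorithm instead maintains a *shadow assignment*, in which every request, even a rejected one, occupies a location of $S(\ell)$. Shadows can move freely. A new shadow displaces a short chain of old ones, and the real VM goes to the end of the chain.

Divide the radii into $K$ disjoint intervals, called *classes*, with class 1 the widest and class $K$ the tightest. Between arrivals, $c_i u_j(i)$ is the number of shadows of classes $1,\dots,j$ at location $i$. A shadow of class $j$ responds only to $u_j$, so a tight request never displaces one of a wider class. Each request $\ell$ also has a finite set $T(\ell)$ of *thresholds*, which limits how readily its shadow moves.

> **Shadow Allocator**
>
> Initialize all $u_j(i)$ to zero. For each arriving request $\ell$, of class $k$:
>
> 1. Put the shadow of $\ell$, and a token, at a location of $S(\ell)$ that minimizes $u_k$.
> 2. Run phases $j=k,\dots,K$ in order. Below, $i$ is the token's current location.
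>    - 2a. Look for a class-$j$ shadow $\ell'$ at $i$, a location $i'\in S(\ell')$, and $\tau\in T(\ell')$ with $u_j(i')<\tau\le u_j(i)$. If they exist, move that shadow and the token to a location of $S(\ell')$ that minimizes $u_j$, and repeat this step.
>    - 2b. Increase $u_j(i)$ by $1/c_i$.
> 3. Place the VM at the token's location $i$ if $u_K(i)\le B$. Otherwise reject it.

Fig. 1. The Shadow Allocator

The moves up to the end of phase $j$ change the counts of shadows of classes $1,\dots,j$ only by adding one at the token's location. Step 2b therefore preserves the meaning of $u_j$.

To specify the thresholds, let $\omega=c_{\min}^{-1/2}$. For $0\le x\le B$ define the prices
$$f_j(x)=\Big(1-\frac{B-x}{K-j}\Big)_+^{K-j}\quad(0\le j<K),\qquad f_K(x)=\Big(1-\frac{B-x}{\omega}\Big)_+ .$$
Set $f_j(x)=1$ for $x>B$. For $B=1$ and $j<K$ these are the polynomials of [2]. All prices are nondecreasing, $f_K$ is $(1/\omega)$-Lipschitz, and the others are 1-Lipschitz.

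Fix an integer $m\ge1$. A class-$j$ request receives the thresholds
$$\min\{x\ge0:f_j(x)\ge t/m\},\qquad t=1,\dots,m.$$

## IV. Approximation Guarantee

We bound the load and the stretch, construct a dual solution whose value equals the revenue, and check its constraints.

### A. Primal Feasibility

The real load at $i$ is $c_i\min(u_K(i),B)$, which respects the capacity bound.

During phase $j$, the value of $u_j$ at the token strictly decreases, and each move crosses a threshold of the moving shadow. Hence shadows with threshold set $T$ make at most $|T|$ moves in a phase. A move of $\ell'$ has length at most $2r_{\ell'}$.

Suppose radii within a class differ by a factor of at most $\lambda$. Moves in the arriving request's own phase then have length at most $2\lambda r_\ell$, and later moves at most $2r_\ell$. The stretch is therefore at most $1+2m(\lambda+K-1)$.

### B. Primal and Dual Values

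Consider the final state. For each location, omitting the argument $i$, put
$$y_0=0,\qquad y_j=\min(u_j,B),\qquad \Delta_j=y_j-y_{j-1},\qquad \phi_j=f_j(y_j).$$
Set $\theta_i=\sum_{j=1}^K\Delta_j\phi_j$. For a class-$j$ request whose shadow is at $i$, set $\alpha_\ell=1-\phi_j(i)$.

The $\alpha$ values of the class-$j$ shadows at $i$ sum to $c_i\Delta_j(1-\phi_j)$. Indeed, either $u_j\le B$ and there are exactly $c_i\Delta_j$ such shadows, or $\phi_j=1$. Consequently
$$\sum_\ell\alpha_\ell+\sum_i c_i\theta_i=\sum_i c_i y_K(i)=Z_{ON}.\tag{1}$$

### C. Dual Feasibility

For any choice of thresholds, the following holds between arrivals. If the shadow of a class-$j$ request $\ell$ is at $i$, and $i'\in S(\ell)$, then
$$\text{no }\tau\in T(\ell)\text{ satisfies }\ u_j(i')<\tau\le u_j(i)-1/c_i.\tag{2}$$
It holds when the shadow is placed or moved, since $i$ then minimizes $u_j$. An increase at another location cannot break it. An increase at $i$ occurs only after Step 2a has failed, which is exactly the condition needed to preserve it.

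With our thresholds, (2) gives $f_j(u_j(i)-1/c_i)\le f_j(u_j(i'))+1/m$. The Lipschitz bound then yields
$$\alpha_\ell\ge1-\phi_j(i')-1/m-\omega.\tag{3}$$

Next fix a location and define $s_j=\phi_{j-1}-(1-\Delta_j)\phi_j$. We claim that $s_j\ge0$ for $1\le j<K$. This is clear unless both $1-\Delta_j$ and $\phi_j$ are positive. In that case apply the arithmetic–geometric mean inequality to $1-\Delta_j$ and $K-j$ copies of $1-(B-y_j)/(K-j)$. Their mean is $1-(B-y_{j-1})/(K-j+1)$, which proves the claim.

If $\phi_K>0$, then $y_K>B-\omega$, so $1-\Delta_K\le\phi_{K-1}+\omega$. Whether or not $\phi_K$ is positive, we get
$$s_K+\omega\ge\phi_{K-1}(1-\phi_K)\ge0.\tag{4}$$

For $1\le k\le K$, define the *slack*
$$D_k(i)=\theta_i+1-\phi_k(i)-(\Gamma_K(B)-\omega).$$
Since $\Delta_j\phi_j=s_j+\phi_j-\phi_{j-1}$ and $\Gamma_K(B)=1-\phi_0$, telescoping gives
$$D_k=\omega+\sum_{j\le k}s_j+\sum_{j>k}\Delta_j\phi_j\ge0.\tag{5}$$
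By (3) and (5), $\alpha_\ell+\theta_{i'}\ge\Gamma_K(B)-1/m-2\omega$ for every $i'\in S(\ell)$. Together with (1) and weak duality, this proves the following.

*Theorem 4.1:* Suppose the radii lie in $K$ known disjoint intervals, each spanning a factor of at most $\lambda$. For unit permanent requests in any metric space, the deterministic Shadow Allocator is
$$\Big[\ \Gamma_K(B)-\frac1m-\frac2{\sqrt{c_{\min}}},\quad B,\quad 1+2m(\lambda+K-1)\ \Big]\text{-competitive}.$$

Three cases deserve mention.

- For arbitrary radii in $[1,\rho]$, we may choose any $K$ and take $\lambda=\rho^{1/K}$.
- If the provider offers only $K$ different radii, the stretch is $1+2mK$, however far apart those radii are.
- If, in addition, $d$ is an ultrametric, as in a hierarchy of sites and regions, the token never leaves $S(\ell)$. The guarantee then holds with no stretch.

### D. Requests of Different Sizes

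Suppose request $\ell$ needs an integer number $g_\ell\le g\le c_{\min}$ of units at one location and pays $g_\ell$. Feed $g_\ell$ unit copies to a deterministic allocator. This splitting cannot decrease $Z^*$. Choose one copy uniformly at random. If it was accepted, send the whole request to its location, and accept the request if it fits.

Fix a location with online capacity $c=Bc_i$ that accepts $\mu\le c$ copies. The total size $Y$ sent there is a sum of independent variables, with mean $\mu$ and variance at most $g\mu$. The revenue there is at least $(1-g/c)\min(Y,c)$.

If $\mu\ge c/2$, then $\mathbb E(Y-c)_+\le\sqrt{g\mu}$. Otherwise, the inequality $(Y-c)_+\le(Y-\mu)^2/(4(c-\mu))$ gives $\mathbb E(Y-c)_+\le g\mu/(2c)$. Both bounds are at most $\mu\sqrt{2g/c}$, and we obtain the following.

*Lemma 4.2:* This rounding preserves the capacity and stretch bounds. In expectation it retains at least a fraction $1-3\sqrt{g/c_{\min}}$ of the revenue.

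## V. Limits on Online Allocation

Fix an integer $A\ge2$, and put $h=\lceil\sigma\rceil+2$ and $\Lambda=Ah\le4A\sigma$. Place locations of equal, arbitrary capacity on the line at the points
$$h\sum_{t=1}^{K-1}n_t\Lambda^{t-1},\qquad n_t\in\{0,\dots,A-1\}.$$
They are the leaves of an $A$-ary tree, in which a node of height $t$ fixes the digits above position $t$. The capacity of a node is the total capacity of its leaves.

A *request for a node* of height $t$ has radius $\Lambda^t$ and has the node's leftmost leaf as its endpoint. Nodes of height $t$ have diameter less than $\Lambda^t$, and their left ends are distinct multiples of $h\Lambda^t$. Such a request therefore reaches exactly the leaves of its own node, with or without stretch.

Let $q\in(0,1)$, with $qA$ an integer. Declare the root *live*, and generate the following random sequence.

- In stage $j=1,\dots,K-1$, each live node of depth $j-1$ receives requests amounting to a fraction $1-q$ of its capacity. Afterwards, a uniformly random set of $qA$ of its children becomes live. The other children are *dead*.
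- In stage $K$, each live leaf receives requests equal to its capacity.

The offline allocator puts the requests for each internal node in its dead children. It accepts everything and fills the cloud.

Call a request from before stage $K$ *wasted* if the online allocator rejects it or places it on a leaf that ends up live. Live leaves earn at most $B$ times their capacity, so
$$Z^*-Z_{ON}\ge\#\{\text{wasted requests}\}-(B-1)(\text{capacity of live leaves}).\tag{6}$$
Stage $j<K$ contains $q^{j-1}(1-q)Z^*$ requests. Each is wasted with probability at least $q^{K-j}$, whatever the algorithm does. The expected relative loss is therefore at least
$$q^{K-1}\big((K-1)(1-q)-(B-1)\big).$$
For $q=1-B/K$, this equals $q^K$.

*Theorem 5.1:* Let $1\le B<K$, and let $A$ be a positive integer with $AB/K$ integral. If $\rho\ge(4A\sigma)^{K-1}$, then $\beta^*(\rho,\sigma,B)\le\Gamma_K(B)$. This holds for randomized algorithms, even on a line.

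In particular, if the radii are unbounded, no finite stretch beats $1-e^{-B}$.

Now let $\sigma=\rho^\xi$, with $K-1<1/\xi<K$. As $\rho\to\infty$, Theorem 4.1 applies with $m\to\infty$. The hypothesis of Theorem 5.1 eventually holds if $B<K$, and otherwise $\Gamma_K(B)=1$. This gives the staircase.

*Theorem 5.2:* Fix a rational $B\ge1$ and $\xi>0$ with $1/\xi$ not an integer. For $K=\lceil1/\xi\rceil$,
$$\lim_{\rho\to\infty}\beta^*(\rho,\rho^\xi,B)=1-(1-B/K)_+^K.$$

By Lemma 4.2, the same limit holds for requests of different sizes that are small relative to the capacities.

## VI. Rate of Approach to a Step

In this section $B=1$, $\Gamma_K=\Gamma_K(1)$, $q=1-1/K$, and $M=\sigma^K/\rho\ge2$. Implied constants depend only on $K$. In Subsections B–E we assume $K\ge2$ and $\rho\ge4(16K\sigma)^{K-1}$.

### A. The Top Step

Let $K=1$. Theorem 4.1 gives a loss of $O(1/M)$.

For the converse, let $N=\lfloor M\rfloor+1$. Place $2N$ locations of capacity $c$ on a line, spaced $\rho$ apart. Issue $c$ requests of radius $\rho$ at each of the first $2N-1$ locations. Then issue $c$ requests of radius 1 at a random end. The offline allocator accepts all $2Nc$ requests.

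The last batch cannot leave its half of the line. If the online allocator rejects $x$ earlier requests, the expected free capacity in that half is $(c+x)/2$. Its expected loss is at least $x+c-(c+x)/2\ge c/2$, which is a fraction $1/(4N)$ of $Z^*$.

### B. A Harder Instance for the Other Steps

Use the tree of Section V with $A=4K$. Put $R=\Lambda^{K-1}\le\rho/4$ and $N=\lfloor4\sigma R/\rho\rfloor+1=O(M)$. Lay $2N$ copies along the line, with left ends $\rho/2$ apart. Call the capacity of one child of a root a *block*. The total capacity is $8KN$ blocks.

- In stage 0, issue four blocks of radius-$\rho$ requests at the left end of each copy except the last. Each batch can use its own copy and the next. Issue one further such block at each of the two outermost copies.
- In stage 1, choose a random half of the line. Issue two blocks of requests for the root of its outermost copy. These cannot reach the other half, since $N\rho/2-R>\sigma R$.
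- Give the root of one random copy in the chosen half three dead children, and that of one random copy in the other half five. Give every other root four. Choose the dead children uniformly.
- Run stages $2,\dots,K$ of Section V in the live children. These requests cannot leave their nodes, since the gaps between copies are at least $R>\sigma\Lambda^{K-2}$.

The offline allocator can again accept everything. Number the copies from the chosen end, and let $t_3<t_5$ be the two exceptional copies. Keep the extra blocks at the two ends in their own copies. Send the whole batch shared by copies $t$ and $t+1$ to copy $t+1$ if $t_3\le t<t_5$. Otherwise send one block to $t$ and three to $t+1$. This exactly fills the dead children of the roots.

Stages 0 and 1 together occupy a fraction $1-q$ of the capacity, and exactly a fraction $q$ of the roots' children is live. Each stage-0 request is wasted with probability at least $q^{K-1}$. Each stage-1 request is wasted with probability at least $(q+\frac1{4KN})q^{K-2}$. The later stages contribute as before. By (6), the expected relative loss is at least
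$$q^K+\frac{q^{K-2}}{16K^2N^2}=q^K+\Omega(M^{-2}).$$

### C. Slack in the Dual Constraints

Theorem 4.1 leaves a shortfall of $O(M^{-1/K})$. To improve it, we first show that the constraints (5) are nearly tight only at special loads. Write $e_j=y_j-j/K$, $D_0=\theta$, and $\eta=1/(64K^3)$.

*Lemma 6.1:* For every sequence $0=y_0\le\dots\le y_K\le1$:

- (a) $D_k\ge e_j^2/(16K)\ge\eta e_j^2$ if $1\le j\le\min(k,K-1)$.
- (b) $D_K\ge\eta(1-\phi_K)$.
- (c) $D_k\ge\eta(e_j)_+^2$ if $0\le k\le K$ and $1\le j\le K-2$.

*Proof:* (a) Multiplying $s_t$ by $\prod_{t'<t}(1-\Delta_{t'})\in[0,1]$ and telescoping gives
$$D_k\ge\sum_{t\le j}s_t\ge q^K-\phi_j\prod_{t\le j}(1-\Delta_t)=q^K-\prod_{t=1}^K v_t.$$
Here $v_t=1-\Delta_t$ for $t\le j$, and $v_t=1-(1-y_j)/(K-j)$ otherwise. These numbers lie in $[0,1]$ and have mean $q$. Since $\sum(1-v_t)=1$, we have $V=\sum(v_t-q)^2\le1$.

The inequality $\ln v\le\ln q+(v-q)/q-(v-q)^2/2$ on $(0,1]$ gives $\prod v_t\le q^Ke^{-V/2}$. As $q^K\ge1/4$, we get $D_k\ge V/16$. Finally $e_j=\sum_{t\le j}(q-v_t)$, so $e_j^2\le KV$.

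(b) If $y_{K-1}\ge1/4$, use (4), (5) and $\phi_{K-1}=y_{K-1}$. Otherwise $|e_{K-1}|\ge1/4$, and (a) gives $D_K\ge1/(256K)\ge\eta$.

(c) By (a), we may assume $k<j$ and $e_j>0$. If $e_k\ge1/(2K)$, then (a) gives $D_k\ge\eta$. Otherwise $y_j-y_k\ge1/(2K)$. Since $\phi_t\ge1/4$ for $t\le K-2$, we then have $D_k\ge\sum_{k<t\le j}\Delta_t\phi_t\ge1/(8K)$. ∎

### D. The Refined Allocator

The lemma permits two savings. Thresholds need to be dense only near load $j/K$. Also, requests on the border between two classes can reach far at the scale of the wider class. Scattering a small part of each border request gains enough to pay for treating the rest coarsely.

Let $C$ be a large constant. Choose $\delta=C'(\ln M)^{2K-2}/M^2$, with $C'$ large enough that
$$P=C\ln(1/\delta)\quad\text{and}\quad H=C\delta^{-1/2}\quad\text{satisfy}\quad HP^{K-1}\le M.$$
We will prove a shortfall of $O(\delta)$, which is trivial for bounded $M$. We may therefore assume $\delta\le\gamma:=\eta^{3K}$, and then $P\le H\le M\le\sigma$. Define
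$$a_j=(\sigma/P)^{K-j},\qquad b_j=a_j\sigma/H.$$
Then $1=a_K\le a_{K-1}\le b_{K-1}\le a_{K-2}\le\dots\le a_1\le b_1$, and $b_1\ge\rho$.

Split every request into $1/\gamma$ unit *pieces* and multiply all capacities by $1/\gamma$. Until the final rounding, capacities and revenues are measured in pieces. Take capacities large enough that $\omega\le\delta$, and hence $1/c_i\le\delta$. There are three kinds of requests.

**Fine requests** have radius in $(a_j,b_j]$, for $j\le K-1$, and belong to class $j$. Their thresholds are chosen so that every $x\in[0,1)$ has one in
$$\big(x,\ x+\delta+\tfrac\eta8(x-j/K)^2\big].$$
Use spacing $\delta$ within distance $\sqrt\delta$ of $j/K$. At distances between $2^t\sqrt\delta$ and $2^{t+1}\sqrt\delta$, for $t\ge0$, use spacing $\eta4^t\delta/8$, including the endpoints of each range. Summing over $t$ gives $O(\delta^{-1/2})$ thresholds.

**Tight requests** have radius in $[1,a_{K-1}]$ and belong to class $K$. Their thresholds are the points where $1-f_K$ equals $(1+\eta/4)^{-t}$, for $t=1,2,\dots$, ending with the first value at most $\delta$. There are $O(\log(1/\delta))$ of them.

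**Border-$j$ requests** have radius in $(b_{j+1},a_j]$, for $j\le K-2$, and belong to class $j+1$. Their thresholds are the multiples of $\gamma$ in $(0,1]$. Put $\zeta_j=\eta^{3j}$ and $w_j=\eta\zeta_j$. Exactly a fraction $w_j$ of each such request's pieces is *diverted*.

Undiverted pieces follow Fig. 1. Diverted border-$j$ pieces use an additional counter $z_j$, initially zero. Its thresholds are $\zeta_j(1+\eta)^{-t}$, for $t=0,1,\dots$, ending with the first value at most $\delta$.

> 1. Start a token at a location $i\in S(\ell)$ that minimizes $z_j$. If $z_j(i)\ge\zeta_j$, *discard* the piece and stop.
> 2. While some $i'$ with $d(i,i')\le2b_j$ and some threshold $\tau$ satisfy $z_j(i')<\tau\le z_j(i)$, move the token to $i'$.
> 3. *Settle* an immovable shadow at the token's location $i$, and increase $z_j(i)$ by $1/c_i$.
> 4. Continue with phases $j+1,\dots,K$ and Step 3 of Fig. 1.

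Fig. 2. Treatment of a diverted piece

We always have $z_j\le2\zeta_j$. The argument used for (2) also gives
$$z_j(i)\le(1+\eta)z_j(i')+2\delta\qquad\text{if }d(i,i')\le2b_j.\tag{7}$$

We check the stretch by counting thresholds. In phase $j<K$, fine shadows move the token a distance $O(\delta^{-1/2}b_j)$. Border shadows, if present, move it $O(a_{j-1})$. Phase $K$ moves it $O(a_{K-1}\log(1/\delta))$. Every phase $j$ thus contributes $O(\sigma a_j/C)$, and any piece that enters phase $j$ has radius at least $a_j$.

Step 2 of Fig. 2 contributes $O(b_j\log(1/\delta))=O(\sigma b_{j+1}/C)$, for a piece of radius above $b_{j+1}$. The total stretch is $1+O(\sigma/C)$, which is at most $\sigma$ when $C$ is large.

### E. Revenue of the Refined Allocator

Put $z_{K-1}=z_K=0$. Now $c_iu_j(i)$ counts the undiverted shadows at $i$ of classes at most $j$, together with the settled shadows of borders below $j$. Redefine $y_j=\min(u_j+z_j,1)$, and define $\phi,\theta,D,e$ from it as before.

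An undiverted class-$j$ piece or a settled border-$j$ piece, with shadow at $i$, receives $\alpha=1-\phi_j(i)$. A discarded piece receives $\alpha=0$. Equations (1) and (5) remain valid, and (2) holds for undiverted pieces.

Fix an offline optimum of the original requests, and call the pieces of its accepted requests *matched*. For a matched class-$k$ piece with offline location $o$, set $E=\alpha-(1-\phi_k(o))$. Here diverted border-$j$ pieces have $k=j+1$. For an unmatched piece set $E=\alpha\ge0$.

Give each of the $c_i$ slots at location $i$ the weight $D_k(i)$, where $k$ is the class of its offline occupant, or $k=0$ if it is empty. Let $\mathcal D\ge0$ be the total weight. Then (1) reads
$$Z_{ON}-(\Gamma_K-\omega)Z^*=\mathcal D+\sum_{\text{pieces}}E.\tag{8}$$
Let $Q=\sum_{i,j}c_iz_j(i)$ be the number of settled pieces. We bound the last sum in (8) in four parts, writing $i$ for a piece's shadow location.

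*1) Matched fine and tight pieces.* Consider a fine piece of class $k$. If $y_k(o)=1$, then $E\ge0$. Otherwise (2) gives
$$u_k(i)-u_k(o)\le2\delta+\tfrac\eta8\big(e_k(o)-z_k(o)\big)^2\le2\delta+\tfrac\eta4e_k(o)^2+\eta z_k(o).$$
By (7), $z_k(i)-z_k(o)\le2\delta+\eta z_k(o)$. Since $f_k$ is nondecreasing and 1-Lipschitz, Lemma 6.1(a) yields
$$E\ge-4\delta-D_k(o)/4-2\eta z_k(o).$$

For a tight piece, put $v=1-\phi_K(o)$. Either $v\le\delta$, or (2) gives $\alpha\ge v/(1+\eta/4)-\omega$. By Lemma 6.1(b), $E\ge-\delta-D_K(o)/4$ in both cases.

Together these pieces contribute at least $-4\delta Z^*-\mathcal D/4-2\eta Q$.

*2) Matched discarded pieces.* If such a border-$j$ piece has offline location $o$, then $z_j(o)\ge\zeta_j$. The number of them with that offline location is at most $w_jc_o\le\eta c_oz_j(o)$. There are therefore at most $\eta Q$ in all, each with $E\ge-1$.

*3) Matched undiverted border pieces.* For border $j$, either $y_{j+1}(o)=1$ and $E\ge0$, or (2) gives
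$$E\ge-(\gamma+\delta+2\zeta_{j+1})\ge-4\zeta_{j+1}\ge-\eta w_j.$$
Their total loss is at most $\eta$ times the number of matched diverted pieces. By part 2, that number is at most $(1+\eta)Q$. They contribute at least $-2\eta Q$.

*4) Settled pieces.* We have $f_j(j/K)=q^{K-j}$ and $q^{K-j-1}-q^{K-j}\ge1/(4K)$. A settled border-$j$ piece therefore has
$$E\ge\frac1{4K}-(e_j(i))_+-|e_{j+1}(o)|,$$
where the last term is omitted if the piece is unmatched. Apply $x\le\eta+x^2/\eta$ to both error terms.

At most $2\zeta_jc_i$ such pieces settle at $i$. By Lemma 6.1(c), their terms $(e_j(i))_+^2/\eta$ sum, over all locations, to at most $2\zeta_j\mathcal D/\eta^2\le2\eta\mathcal D$. Only a fraction $w_j$ of each matched request is diverted. By Lemma 6.1(a), the terms $e_{j+1}(o)^2/\eta$ therefore sum to at most $w_j\mathcal D/\eta^2\le\eta\mathcal D$.

Summing over $j$ and using $3K\eta\le1/2$, the settled pieces contribute at least $(\frac1{4K}-2\eta)Q-\mathcal D/2$.

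All remaining pieces have $E\ge0$. Substituting in (8),
$$Z_{ON}-(\Gamma_K-\omega-4\delta)Z^*\ge\frac{\mathcal D}4+\Big(\frac1{4K}-7\eta\Big)Q\ge0.$$
Lemma 4.2, with $g=1/\gamma$, converts pieces back into whole requests at a loss that vanishes as capacities grow. With Subsections A and B, this proves the following.

*Theorem 6.2:* Let $M=\sigma^K/\rho\ge2$. If $K=1$, then $1-\beta^*(\rho,\sigma,1)=\Theta(1/M)$. If $K\ge2$ and $\rho\ge4(16K\sigma)^{K-1}$, then
$$\Omega\Big(\frac1{M^2}\Big)\ \le\ \Gamma_K-\beta^*(\rho,\sigma,1)\ \le\ O\Big(\frac{(\log M)^{2K-2}}{M^2}\Big).$$
The constants depend only on $K$, and the lower bounds on the shortfall hold on a line.

## VII. Related Work

The distance constraint and the two-criterion definition come from Hao et al. [1]. Without stretch, our setting is online $b$-matching, whose optimal ratio for large capacities is $1-1/e$ [3], [4]. Our dual accounting follows the approach of [5]. Feng, Tang, Wang and Wu [6] show that $1-1/e$ remains optimal for online matching with interval neighborhoods. For intervals of equal length, they place the optimal ratio between $2/3$ and $3/4$. In their model the algorithm cannot leave a request's interval.

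The closest result is that of Feng and Niazadeh [2]. The ratio $\Gamma_K(1)$, the polynomial prices and the recursion between them are theirs. Their algorithm sees a whole batch before allocating it, and they also treat weighted models that we do not. Here, requests of different classes interleave, and the corresponding balance is maintained by local changes. The instance of Section V adapts the staged constructions of [2] and [6] by spacing the locations to defeat stretch.

Sending a request to the end of an augmenting path in an auxiliary matching is the idea of the Permutation algorithm [7], [8]. Shin et al. [9] obtain ratio $(m+1)/(m+2)$ when actual reassignments along paths of length at most $2m+1$ are allowed. Combining these two ideas already gives the algorithmic side of the top step, which we do not claim as new. Our thresholds play the role of price increments in auction algorithms [10], and Fig. 2 is a form of local load balancing [11].

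Anthony and Chung [12] trade rejections against distance in online bottleneck matching. There, all requests are measured against a single distance. The staircase arises because each request has its own.

## VIII. Conclusion

For permanent requests on one resource and large data centers, the value of relaxing distance bounds is governed by the number of scales, about $\log\rho/\log\sigma$, that the stretch leaves distinct. In the limit, each scale costs exactly as much as one batch of arrivals. Our results do not give the exact ratio at the transitions $\sigma^K=\Theta(\rho)$, and they do not cover departures, several resources, or small capacities. We also leave open whether the logarithmic factor in Theorem 6.2 is necessary.
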